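# Horizon Exponents for Stable Feature Learning: Adam Versus SGD in Wide tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Everett et al. (2024) argue that standard and NTK parameterizations can learn features with stable logits if the readout alignment exponent is 1/2. This value is assumed, and it is incompatible with the known limits at a fixed number of steps. We determine how long training must last for it to occur in deep tanh networks of width $n$, with a fixed set of one-hot inputs and one logit. We construct a task with i.i.d. samples on which scale-invariant Adam changes the features of every layer by a constant in $O(\sqrt n)$ steps, while the logits remain $O(\log n)$. If the readout is frozen, its alignment exponent is exactly 1/2. For learning rates below a small constant in muP units, we prove that stable feature learning requires $n^{1/2-o(1)}$ steps of Adam under noisy labels and deterministic schedules. It requires $n^{1-o(1)}$ steps of plain SGD with fixed ratios between layers, on any data. Both exponents are sharp.

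## 1 Introduction

A parameterization specifies how initialization and learning rates depend on the width $n$. Its analysis usually holds the number of steps $T$ fixed. In that limit, standard and NTK initializations cannot have both bounded logits and feature learning (Yang & Hu, 2021; Yang & Littwin, 2023). This is the main theoretical argument for muP.

Everett et al. (2024) trace the obstruction to one exponent, $\omega_{L+1}$, which measures the alignment of the initial readout with the change in features. Replacing its value 1 by 1/2 removes the obstruction. Their framework takes this exponent as an input, so it does not say whether any training run realizes the new regime. They also leave open a theory in which the horizon grows with width.

We show that the regime exists, and that the horizon at which it begins depends on the optimizer. Table 1 summarizes the results.

| Optimizer | Range of $\tau$ | Largest stable feature change | $\omega_{L+1}$ in the matching example |
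|---|---|---|---|
| Adam, with or without parameter scaling | $(0,1/2]$ | $n^{\tau-1/2}$ | $1-\tau$ |
| SGD | $(0,1)$ | $n^{-1/2}+n^{\tau-1}$ | $\min(1,\,3/2-\tau)$ |

**Table 1. Sharp exponents at horizon $T\asymp n^\tau$ for standard and NTK initialization.** Factors $n^{o(1)}$ are omitted. The model is a tanh network on finitely many tokens, and the learning rate restrictions are those of Theorems 3.2 and 3.3. The last column uses a frozen readout.

Our Adam example uses learning rates that give no feature learning at fixed $T$. On the same task, SGD needs a quadratically longer horizon. We also obtain the corresponding exponents for every readout scale strictly between standard parameterization and muP.

## 2 Background

### 2.1 Stability and feature learning

Everett et al. identify the scale of a quantity with the limit of its logarithm to base $n$. Logits of size $n^{o(1)}$ therefore count as stable. If the last hidden activations change by $n^{-r_L+o(1)}$, feature learning means $r_L=0$.

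### 2.2 Alignment

Suppose the effective readout weights are initialized at scale $n^{s-1}$. Standard and NTK parameterizations have $s=1/2$, while muP and mean-field parameterization have $s=0$. The initial readout acting on the feature change contributes $n^{s-1+\omega_{L+1}-r_L}$ to the logit. When $s=1/2$ and $r_L=0$, this term has constant scale exactly when $\omega_{L+1}=1/2$.

## 3 Theoretical Contributions

We first give the construction for Adam, then the lower bounds, and finally the resulting alignment exponents. The remaining proofs are in Appendix A.

### 3.1 Model and Notation

Fix a depth $L\ge2$, a number of tokens $d$, and $s\in(0,1/2]$. Put $N=n^s$ and $\phi=\tanh$. For vectors, $\langle\cdot,\cdot\rangle$ is the mean of the entrywise product and $\|\cdot\|$ is the RMS norm. On token $x\in[d]$ the network computes

$$h_1=W_1e_x,\qquad z_l=\phi(h_l),\qquad h_l=W_lz_{l-1}\ \ (2\le l\le L),\qquad f(x)=N\langle w,z_L\rangle .$$

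The initial entries are independent. They are $\mathcal N(0,1)$ in $W_1$ and $w$, and $\mathcal N(0,1/n)$ in the other matrices. Define backward vectors by $p_L=w$, $q_l=\phi'(h_l)\odot p_l$ and $p_{l-1}=W_l^\top q_l$.

We use the coordinates $\theta=(W_1,nW_2,\dots,nW_L,w)$. The inner product on each block is the mean of the entrywise product, except that block 1 sums these means over its $d$ columns. Set $\|\theta\|=\max_l\|\theta_l\|$. Then

$$df(x)=N\sum_l\langle G_l(x),d\theta_l\rangle,\qquad G_1=q_1e_x^\top,\quad G_l=q_lz_{l-1}^\top,\quad G_{L+1}=z_L .$$

Step $t$ uses one sample $(x_t,y_t)$, with $y_t=\pm1$, and the logistic loss. The loss derivative is $\chi_t=-y_t/(1+e^{y_tf^t(x_t)})$. With $g_l^t=\chi_tG_l^t(x_t)$, the update is $\theta_l^{t+1}=\theta_l^t-\eta_{l,t}U_l^t$, where $U$ depends on the optimizer.

- **SGD** uses $U^t=g^t$.
- **Adam** uses, entrywise and with $0/0=0$,
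$$U^t=\frac{\sum_{j\le t}\mu_{t-j}\,g^j}{\big(\sum_{j\le t}\nu_{t-j}(g^j)^2\big)^{1/2}},\qquad \mu_k=(1-\beta_1)\beta_1^k,\quad \nu_k=(1-\beta_2)\beta_2^k .$$
Here $0\le\beta_1<\sqrt{\beta_2}<1$ are fixed. This is the scale-invariant form, without epsilon or bias correction.
- **Parameter scaling**, which represents the Adafactor family, multiplies Adam's $U_l^t$ by $\|\theta_l^t\|/\|\theta_l^0\|$. Every result below for Adam also covers this variant.

These are muP units. The full-alignment prescriptions of Everett et al. have $\eta_{l,t}=\Theta(1)$ for $l\le L$.

A run is *$B$-stable up to $T$* if $|f^t(x)|\le B$ for all $x$ and $t\le T$. Both $B\ge1$ and $T$ may depend on $n$. We write $\Delta$ for change since initialization and set

$$D_T=\max_{t\le T,\,x}\|\Delta z_L^t(x)\|.$$

Constants $c,C>0$ do not depend on $n$ and may change between lines. "W.h.p." means with probability tending to one as $n\to\infty$.

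### 3.2 Stable Feature Learning with Adam

**Theorem 3.1.** *Fix $\gamma_1,\dots,\gamma_{L+1}\ge0$ with $\gamma_1,\gamma_L>0$. There are $\lambda\in(0,1)$ and $d_0$ such that the following holds for each fixed $d\ge d_0$, with suitable constants $c_0,c,C$.*

*Give the tokens arbitrary classes $\sigma_x=\pm1$. Draw i.i.d. samples with $x$ uniform and $\mathbb E[y\mid x]=\lambda\sigma_x$. Run Adam with $\eta_{l,t}=\gamma_l/N$. If $T\to\infty$ and $T\le c_0N$, then w.h.p.:*

*(a) the run is $C\log n$-stable up to $T$;*

*(b) $cT/N\le\|\Delta z_l^T(x)\|\le CT/N$ for all $l\le L$ and all $x$, and $D_T\le CT/N$;*

*(c) $\sigma_x\sigma_{x'}\langle\Delta h_1^T(x),\Delta h_1^T(x')\rangle\ge c(T/N)^2$ for all $x,x'$.*

By (c), the embedding updates recover the partition of tokens into classes.

For intuition, suppose $d$ is much larger than Adam's memory. An embedding column has then forgotten its last gradient by the time its token returns. Each occurrence moves the column by nearly the same distance, whatever the size of the residual, so it drifts toward the majority label. The shared layers are normalized by gradients from other tokens too. They respond to the size of the residual and cancel the drift in the logit. The two opposing motions continue at a speed of order $1/N$.

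### 3.3 Minimum Horizon for Adam

**Theorem 3.2.** *Fix $d$ and an i.i.d. data distribution in which some token takes both labels with positive probability. There are $\eta_0,C>0$ with the following property. Suppose Adam uses deterministic rates $\eta_{l,t}\in[0,\eta_0]$ and is w.h.p. $B$-stable up to $T$. Then w.h.p.*

$$D_T\le CBT/N .$$

*For large $n$, moreover, $\eta_{l,t}\le CB/N$ for all $l$ and all $t<\min(T,N/(CB))$.*

Thus no such per-layer schedule improves the exponent in Theorem 3.1. A stable warmup to a small constant multiple of the full-alignment rates must last $N^{1-o(1)}$ steps.

### 3.4 Minimum Horizon for SGD

Let $X_x(\theta)=(\gamma_lG_l(x;\theta))_l$, where $\gamma_l\in[0,1]$ and $\max_l\gamma_l=1$. An *SGD path* is any sequence

$$\theta^{t+1}=\theta^t+\sum_x\xi_t(x)X_x(\theta^t),\qquad \xi_t\in\mathbb R^d .$$

This includes every loss, batch size, data order and global schedule, even if they are chosen adaptively.

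**Theorem 3.3.** *For each fixed $d$ there is $\eta_0>0$ such that, for every $\varepsilon>0$, the following holds w.h.p. over the initialization. Every SGD path with $|\xi_t|\le\eta_0$ that is $B$-stable up to $T$ satisfies*

$$D_T\le n^\varepsilon\Big(\frac BN+\frac{B^2T}{N^2}\Big).$$

All layers of SGD share the coefficients $\xi_t$, which can be recovered from the change in the logits. The first-order motion therefore telescopes. The main difficulty is to show that the second-order motion cannot accelerate by concentrating on a few neurons.

**Proposition 3.4.** *Take $d=1$ and independent fair labels. Train only layer $L$, by SGD at rate $1/N$. For $T=\lceil n^\tau\rceil$ with $0<\tau<2s$, the run is w.h.p. $3\log n$-stable up to $T$, and*

$$D_T=n^{o(1)}\big(1/N+T/N^2\big).$$

### 3.5 Realized Alignment Exponents

Over a growing horizon, define $r_L=-\lim\log_nD_T$ and

$$\omega_{L+1}=\lim\log_n\frac{\max_{t\le T,\,x}|(w^0)^\top\Delta z_L^t(x)|}{\|w^0\|\,D_T},$$

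with limits in probability.

**Corollary 3.5.** *In Theorem 3.1 with $\gamma_{L+1}=0$ and $T=\lfloor c_0n^\tau\rfloor$, where $0<\tau\le s$, we have $r_L=s-\tau$ and $\omega_{L+1}=1-\tau$. In Proposition 3.4 we have $r_L=\min(s,2s-\tau)$ and $\omega_{L+1}=\min(1,1+s-\tau)$.*

*Proof.* The readout is frozen, so $(w^0)^\top\Delta z_L=(n/N)\Delta f$. Stability gives $\max|\Delta f|\le C\log n$. The first step gives $\max|\Delta f|\ge n^{-o(1)}$, by (1) and (6) below. Hence $\omega_{L+1}=1-s+r_L$. ∎

At $s=\tau=1/2$, Adam has stable logits, $r_L=0$ and $\omega_{L+1}=1/2$. This is the combination proposed by Everett et al.

## 4 Related Work

Haas et al. (2025) obtain feature learning in standard parameterization at fixed horizons, with logits that diverge polynomially. Our examples keep logarithmic logits, and Theorems 3.2 and 3.3 bound the tradeoff between logit size and horizon. Shigida et al. (2026) measure a readout alignment exponent of 1/2 in normalized Transformers. Intermediate readout scales were studied by Yaida (2022).

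For gradient flow on a fixed loss, a lower bound of order $N^2$ follows from the decrease of the loss (Chizat et al., 2019; Boix-Adserà & Littwin, 2023). That argument does not apply to general SGD paths. We borrow the idea of a hierarchy of maximum-norm estimates from Huang & Yau (2020), whose estimates hold for gradient flow at times below $\sqrt n$. Summation by parts lets us reach $n^{1-\varepsilon}$ discrete steps with arbitrary coefficients.

Proposition 3.4 is an instance of the label-noise drift of Blanc et al. (2020) and Li et al. (2022), which takes order $\eta^{-2}$ steps. Li et al. (2025) analyze Adam on that time scale, in fixed dimension with $\beta_2\to1$. Our drift keeps $\beta_2$ fixed and takes order $\eta^{-1}$ steps. Adam's bias at fixed $\beta_2$ is known (Reddi et al., 2018; Dereich & Jentzen, 2024), and Kar (2026) studies it for rare output tokens. What we add is that different layers have incompatible biases, and that this produces stable feature learning.

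## 5 Limitations

The depth and vocabulary are fixed, the output is scalar, and the activation is tanh. Both lower bounds cap the learning rate. The SGD bound excludes momentum and time-varying ratios between layers. Its matching example approaches $r_L=0$ as $\tau\uparrow2s$, but we do not prove a constant feature change there.

The Adam example uses a small label bias and embedding and hidden rates a factor $N$ below the full-alignment prescription. It realizes the proposed alignment regime, but does not establish a loss advantage or hyperparameter transfer.

## 6 Conclusions and Future Work

In this model the readout alignment exponent depends on both the horizon and the optimizer. For standard initialization, the threshold exponent for stable feature learning is 1/2 for Adam and 1 for SGD. It remains open whether Adam can stably reach the full-alignment rates after a longer warmup, and how the thresholds change when the output dimension grows with width.

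## Appendix A. Theoretical Details

### A.1 Gradients Near Initialization

We use the Master Theorem of Yang (2020, Theorem 2.10). Take a fixed finite list of vectors built from $w^0$ and the columns of $W_1^0$. The allowed operations are multiplication by $W_l^0$ or its transpose, and polynomially bounded entrywise functions of earlier vectors. Then the coordinate mean of any polynomially bounded function of these vectors converges almost surely to a finite limit, given by explicit Gaussian rules.

In particular, each such vector has bounded empirical moments of every order. Its maximum norm is therefore at most $n^a$ w.h.p., for every $a>0$.

For the first forward and backward pass, the rules give the following limits.

- The entries of $(h_l^0(x))_x$ converge in law to i.i.d. nondegenerate centered Gaussians $H_l(x)$. Distinct tokens are uncorrelated because $\phi$ is odd.
- The entries of $(p_l^0(x))_x$ converge jointly with these to an independent centered Gaussian vector $P_l$. All its covariances are positive, because $\phi'>0$. Put $Q_l=\phi'(H_l)P_l$.
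- For $l\ge2$, the entries of $(G_l^0(x))_x$ converge to a vector $\Gamma_l$. Here $\Gamma_l(x)=Q_l(x)\phi(H_{l-1}(x))$ with $Q_l$ independent of $H_{l-1}$, and $\Gamma_{L+1}(x)=\phi(H_L(x))$.

The law of $\Gamma_l$ is exchangeable and invariant under changing the sign of any single coordinate. The coordinates of $\Gamma_l$ and $Q_1$ have no atom at zero. The laws for one or two tokens do not depend on $d$. We also use the standard bound $\|W_l^0\|_{\rm op}\le3$, valid w.h.p. for $2\le l\le L$.

The *$\rho$-ball* is the set $\|\theta-\theta^0\|\le\rho$.

**Lemma A.1.** *W.h.p., on the 1-ball, $h_l$ and $z_l$ are $C$-Lipschitz in $\theta$ and $\|q_l\|\le C$. For every $\delta>0$ there is $\rho>0$ such that w.h.p. $\|G(x;\theta)-G^0(x)\|\le\delta$ on the $\rho$-ball.*

*Proof.* For hidden layers, $\|\Delta W_l\|_{\rm op}\le\|\Delta\theta_l\|$. Induction over layers gives the first claim. For any $R>0$,

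$$\|\Delta q_l\|\le\|\Delta p_l\|+R\|\Delta h_l\|+\|p_l^0\mathbf 1_{|p_l^0|>R}\|,\qquad \|\Delta p_{l-1}\|\le C\|\Delta q_l\|+C\rho .$$

Choose $R$ large and then $\rho$ small. ∎

### A.2 Adam with Frozen Gradients

Let $S=\sum_{k\ge0}\mu_k/\sqrt{\nu_k}<\infty$. Before parameter scaling, every entry of an Adam direction is at most $S$ in absolute value. Define the scalar moments

$$m_x^t=\sum_{j\le t,\;x_j=x}\mu_{t-j}\chi_j,\qquad v_x^t=\sum_{j\le t,\;x_j=x}\nu_{t-j}\chi_j^2 .$$

They satisfy $\sum_xv_x^t\le1$ and $|m_x^t|\le S\sqrt{v_x^t}$. The Adam direction computed from the frozen gradients $\chi_jG^0(x_j)$ is

$$\bar U^t=\frac{\sum_xm_x^tG^0(x)}{\big(\sum_xv_x^tG^0(x)^2\big)^{1/2}} .$$

Column $x$ of $\bar U_1^t$ equals $(m_x^t/\sqrt{v_x^t})\operatorname{sign}q_1^0(x)$.

**Lemma A.2.** *For every $\delta>0$ there is $\delta'>0$ such that the following holds w.h.p., for all $t$ and all histories $(x_j,\chi_j)$. Suppose $\|\tilde G^j-G^0(x_j)\|\le\delta'$ for $j\le t$, with $\tilde G_1^j$ supported on column $x_j$. Then the Adam direction computed from $\chi_j\tilde G^j$ is within $\delta$ of $\bar U^t$.*

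*Proof.* Consider an entry of a block $l\ge2$. Let $u=(\sqrt{\nu_{t-j}}\chi_j\tilde G^j)_j$, and let $u^0$ be its frozen version. The direction is the scalar product of $u/|u|$ with a fixed vector of Euclidean norm at most $S$. So the two directions differ by at most $2S\min(1,|u-u^0|/|u^0|)$.

By scale invariance, assume $\sum_j\nu_{t-j}\chi_j^2=1$. The mean of $|u-u^0|^2$ over entries is then at most $\delta'^2$, and $|u^0|\ge\min_x|G^0(x)|$. The squared distance between the directions is at most

$$4S^2\Big(\delta'^2/b^2+\text{fraction of entries with }\min_x|G^0(x)|<b\Big).$$

Choose $b$ small and then $\delta'$ small. For block 1, apply this argument to each column, using only the occurrences of its token. ∎

Define

$$\kappa_{1,x}(v)=\frac{\mathbb E|Q_1(x)|}{\sqrt{v_x}},\qquad \kappa_{l,x}(v)=\mathbb E\frac{\Gamma_l(x)^2}{\big(\sum_{x'}v_{x'}\Gamma_l(x')^2\big)^{1/2}}\quad(l\ge2).$$

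We set $m_x\kappa_{l,x}=0$ when $v_x=0$. For $\sum_{x'}v_{x'}\le1$, we have $c\le\kappa_{l,x}\le C/\sqrt{v_x}$, with constants independent of $d$. For $l\ge2$ the lower bound follows from Cauchy–Schwarz, which gives $(\mathbb E|\Gamma_l(x)|)^2\le\kappa_{l,x}(\mathbb E\Gamma_l(x)^2)^{1/2}$.

**Lemma A.3.** *For every $\delta>0$ there is $\rho>0$ such that the following holds w.h.p. over the initialization. Whenever $\theta^0,\dots,\theta^{t+1}$ lie in the $\rho$-ball, $\|U^t-\bar U^t\|\le\delta$ and*

$$f^{t+1}(x)-f^t(x)=-N\sum_l\eta_{l,t}\big(m_x^t\kappa_{l,x}(v^t)+e_{l,x,t}\big),\qquad|e_{l,x,t}|\le\delta.\tag{1}$$

*Proof.* Lemmas A.1 and A.2 give the first claim, since parameter scaling contributes a factor $1+O(\rho)$. Integrating $df$ along the step reduces (1) to evaluating $\langle G_l^0(x),\bar U_l^t\rangle$. The case $l=1$ is immediate. For $l\ge2$, it equals

$$\sum_{x'}\frac{m_{x'}}{\sqrt{v_{x'}}}\;\operatorname{mean}\frac{G_l^0(x)\sqrt{v_{x'}}\,G_l^0(x')}{\big(\sum_{x''}v_{x''}G_l^0(x'')^2\big)^{1/2}} .$$

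Inside the mean we may rescale $v$ to lie in the simplex. The integrand is bounded by $|G_l^0(x)|$. It is jointly uniformly continuous in $v$ and $G_l^0$ where all $|G_l^0(x'')|$ lie in $[b,1/b]$. Hence the means converge uniformly in $v$. By sign symmetry, the limits with $x'\ne x$ vanish. ∎

### A.3 Proof of Theorem 3.2

Let $x$ be a token for which each sample $(x,\pm1)$ has probability at least $\pi>0$. Apply Lemma A.3 with $\delta$ equal to $\mu_0/4$ times the lower bound on $\kappa$, and work on its initialization event.

Put $\bar\eta_t=\max_l\eta_{l,t}$. A step that starts in the $\rho$-ball has length at most $C_1\bar\eta_t$. Take $\eta_0=\rho/(2C_1)$.

Suppose $t<T$ and $C_1\sum_{j<t}\bar\eta_j\le\rho/2$. Then (1) applies at step $t$ for every history. Given the past, the samples $(x,1)$ and $(x,-1)$ produce values of $m_x^t$ that differ by exactly $\mu_0$. One of them has $|m_x^t|\ge\mu_0/2$, and so changes $f(x)$ by at least $cN\bar\eta_t$. If this exceeds $2B$, stability fails with probability at least $\pi-o(1)$. Thus $\bar\eta_t\le CB/N$ for large $n$.

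By induction, this bound holds for all $t<\min(T,cN/B)$. If $T\le cN/B$, summing the steps and applying Lemma A.1 gives $D_T\le CBT/N$. Otherwise the same bound follows from $D_T\le2$. ∎

### A.4 Proof of Theorem 3.1(a): Stability During Training

We will choose $\delta$ after $d$, and $c_0$ last. For small $c_0$, the whole run lies in the ball of Lemma A.3. The upper bounds in (b) follow by summing the steps. In this subsection, $c_1,\lambda,K,R,a,C,C'$ are independent of $d$.

**The effect of one occurrence.** Fix $x$, and continue the run beyond $T$ so that $v^t$ is always defined. For $x_j=x$, put

$$I_j=|\chi_j|\sum_{k\ge0}\mu_k\sum_l\gamma_l\kappa_{l,x}(v^{j+k})=AS_j+J_j .$$

Here $A=\gamma_1\mathbb E|Q_1(x)|$ and $S_j=|\chi_j|\sum_k\mu_k/\sqrt{v_x^{j+k}}$, while $J_j\ge0$ collects the layers $l\ge2$.

Since $v_x^{j+k}\ge\nu_k\chi_j^2$, we have $S_j\le S$. For the same reason, the $k$th term of $I_j$ is at most $C\mu_k/\sqrt{\nu_k}$, which decays geometrically. Summing (1) therefore gives, for $t'\le t\le T$,

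$$\Big|f^t(x)-f^{t'}(x)-\sum_{t'\le j<t,\;x_j=x}y_jI_j\Big|\le C+C\delta(t-t').\tag{2}$$

Call $j$ *$K$-isolated* if $x_i\ne x_j$ for $0<|i-j|\le K$. For such $j$ and $k\le K$, we have $v_x^{j+k}\le\nu_k(\chi_j^2+\beta_2^K/\nu_0)$. Hence

$$S_j\ge\Big(1+\frac{\beta_2^K}{\nu_0\chi_j^2}\Big)^{-1/2}\sum_{k\le K}\frac{\mu_k}{\sqrt{\nu_k}}.\tag{3}$$

The right side tends to $S$ as $K\to\infty$, uniformly for $|\chi_j|$ bounded below.

If $|\chi_j|\ge1/2$, the term $k=0$, $l=L$ gives $J_j\ge c_1>0$. In the other direction, suppose some $i\in[j-K,j)$ has $x_i=x'\ne x$ and $|\chi_i|\ge1/2$. Then $v_{x'}^{j+k}\ge\nu_k\beta_2^K/4$, so

$$J_j\le S\sum_{l\ge2}\gamma_l\,\mathbb E\frac{|\chi_j|\Gamma_l(x)^2}{\big(\chi_j^2\Gamma_l(x)^2+\beta_2^K\Gamma_l(x')^2/4\big)^{1/2}}.\tag{4}$$

For fixed $K$, this tends to zero as $\chi_j\to0$, by dominated convergence.

**A coupling.** Generate each label from an independent mark.

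- With probability $\lambda$, set $y_j=\sigma_{x_j}$.
- With probability $(1-\lambda)/2$, set $y_j=\operatorname{sign}f^j(x_j)$, where $\operatorname{sign}0=1$.
- Otherwise set $y_j=-\operatorname{sign}f^j(x_j)$, and call the mark *opposing*.

The samples have the required i.i.d. law, and an opposing mark forces $|\chi_j|\ge1/2$. Extend the i.i.d. sequence of tokens and marks to negative times. Call $j$ *good* if it is $K$-isolated and one of the preceding $K$ marks is opposing.

Set $\lambda=c_1/(4(AS+c_1))$. Choose $K$ large using (3), and then $R$ large using (4). If $j\ge K$, $x_j=x$ and $|f^j(x)|\ge R$, the outward effect $\operatorname{sign}(f^j(x))\,y_jI_j$ is then at most

$$\bar I_j=\begin{cases}-AS-c_1+c_1/8,& j\text{ good, with an opposing mark},\\ AS+c_1/8,& j\text{ good, with another mark},\\ C,&j\text{ not good}.\end{cases}$$

The second case uses the fact that a label agreeing with the logit has $|\chi_j|\le e^{-R}$.

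Condition on $x_j=x$. Goodness is independent of mark $j$, so the mean of $\bar I_j$ given goodness is

$$\lambda AS-(1-\lambda)c_1/2+c_1/8\le-c_1/8 .$$

Goodness fails with probability at most $((1+\lambda)/2)^K+2K/d$. Taking $K$ large, and $d$ large in terms of $K$, gives $\mathbb E[\bar I_j\mid x_j=x]\le-c_1/16$.

**A dominating walk.** Put

$$Y_j=\bar I_j\mathbf 1_{x_j=x}+\frac{c_1}{32d},\qquad Y_t^*=\sup_{t'\le t}\sum_{t'\le j<t}Y_j .$$

These stationary sequences do not depend on $n$. We have $|Y_j|\le C$, $\mathbb EY_j\le-c_1/(32d)$ and $\mathbb EY_j^2\le C/d$. Thus $\mathbb Ee^{aY_j}\le1$ for some $a>0$ independent of $d$.

The $Y_j$ are i.i.d. within each residue class modulo $2K+1$. The maximal inequality for nonnegative supermartingales, applied to each class, gives

$$\mathbb P(Y_t^*>u)\le(2K+1)e^{-au/(2K+1)}.\tag{5}$$

Require $C\delta\le c_1/(32d)$ in (2). Take $R$ larger than the maximum one-step change of $f(x)$, so that the logit keeps its sign during an excursion in $|f|\ge R$. Apply (2) from the start of the current excursion. The times $j<K$ cost only a constant. Except during an excursion that starts at time zero, we obtain

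$$|f^t(x)|\le C'+Y_t^*.$$

During that initial excursion, $|f^t(x)|\le|f^0(x)|+C'+\sum_{0\le j<t}Y_j$. The initial logit is conditionally Gaussian with variance at most $N^2/n\le1$, and the sum tends to $-\infty$. So the length of this excursion is bounded in probability. A union bound in (5) over $x$ and $t\le T$ proves (a). ∎

### A.5 Proof of Theorem 3.1(c): Drift of the Embeddings

The sum of the frozen updates to column $x$ is $\Lambda_x\operatorname{sign}q_1^0(x)$, where

$$\Lambda_x=\frac{\gamma_1}{N}\Big(\sum_{j<T,\;x_j=x}y_jS_j+O(1)\Big).$$

The true displacement differs from it by at most $C\delta T/N$.

We have $Y_j^*\le Y_{j-K}^*+CK$, and $Y_{j-K}^*$ is independent of $x_j$. Make three choices in order.

1. By (5), choose $R'$ independent of $d$ with $\mathbb P(C'+Y_j^*>R'\mid x_j=x)\le\lambda/8$.
2. By (3), choose $K'$ so that $S_j\ge(1-\lambda/8)S$ whenever $j$ is $K'$-isolated and $|f^j(x)|\le R'$.
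3. Enlarge $d_0$ so that $2K'/d_0\le\lambda/8$.

Apply the ergodic theorem to the occurrences that have $C'+Y_j^*>R'$ or are not $K'$-isolated. The initial excursion is negligible, so w.h.p.

$$\sum_{j<T,\;x_j=x}(S-S_j)\le\big(3\lambda/8+o(1)\big)ST/d .$$

The law of large numbers gives $\sum_{j<T,\,x_j=x}\sigma_xy_j=(\lambda+o(1))T/d$. Therefore

$$c_2T/N\le\sigma_x\Lambda_x\le CT/N,\qquad c_2=\gamma_1S\lambda/(2d).$$

These constants do not depend on $\delta$. Finally, $\langle\operatorname{sign}q_1^0(x),\operatorname{sign}q_1^0(x')\rangle$ has a positive limit, because $P_1(x)$ and $P_1(x')$ are positively correlated Gaussians. Taking $\delta$ small proves (c). ∎

### A.6 Proof of Theorem 3.1(b): Feature Change in Every Layer

It remains to show that later layers cannot cancel the embedding drift in the features. Fix $x$ and put $\vartheta=T/N$.

For $2\le l\le L$, round the entries of every $q_l^0(x')$ to a finite grid, fine enough for Lemma A.2. The rounded values partition the neurons into a bounded number of cells. Adam directions computed from the rounded gradients have identical rows within each cell. By Lemmas A.2 and A.3, $\Delta W_lz_{l-1}^0(x)$ is therefore within $C\delta\vartheta$ of a vector $\psi_l$ that is constant on cells and has entries $O(\vartheta)$.

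Define

$$\dot h_1=\Lambda_x\operatorname{sign}q_1^0(x),\qquad \dot z_l=\phi'(h_l^0(x))\odot\dot h_l,\qquad \dot h_l=W_l^0\dot z_{l-1}+\psi_l .$$

Each $\dot h_l$ is a combination, with coefficients $O(\vartheta)$, of a fixed list of vectors covered by the Master Theorem. Hence $\|\dot h_l\odot\dot h_l\|\le C_\delta\vartheta^2$. Taylor's theorem gives

$$\|\Delta z_l-\dot z_l\|\le\|\Delta h_l-\dot h_l\|+\|\dot h_l\odot\dot h_l\|.$$

Also $\|\Delta W_l\Delta z_{l-1}\|\le C\vartheta^2$. Induction over layers yields

$$\|\Delta z_l-\dot z_l\|\le C\delta\vartheta+C_\delta\vartheta^2 .$$

Let $\Pi_l$ be the projection onto the orthogonal complement of $Z_l=\operatorname{span}_{x'}z_l^0(x')$. We claim that $\|\Pi_l\dot z_l\|\ge c\vartheta$ w.h.p., with $c$ independent of $\delta$.

For $l=1$, the Gram matrix of the $z_1^0(x')$ has a nonsingular limit. The vector $\dot z_1/\Lambda_x$ is asymptotically orthogonal to them, since $P_1$ is symmetric and independent of $H_1$. Its norm has a positive limit, so the claim holds.

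For the induction we use Gaussian conditioning, as in Bayati & Montanari (2011). Let $\mathcal F$ be generated by all initial forward and backward vectors. These vectors successively reveal $W_l^0$ on $Z_{l-1}$, and its transpose on the span of the $q_l^0(x')$. The unrevealed parts remain independent Gaussians. On an enlarged probability space,

$$W_l^0=\bar W_l+\Pi_l'\tilde W_l\Pi_{l-1}.$$

Here $\Pi_l'$ projects off the span of the $q_l^0(x')$. The $\tilde W_l$ are independent matrices with $\mathcal N(0,1/n)$ entries, independent of $\mathcal F$. The matrix $\bar W_l$ is $\mathcal F$-measurable, with range in $E_l=\operatorname{span}_{x'}\{h_l^0(x'),q_l^0(x')\}$.

It follows that $\dot z_l$ equals $\phi'(h_l^0(x))\odot\tilde W_l\Pi_{l-1}\dot z_{l-1}$ modulo the subspace

$$Z_l+\phi'(h_l^0(x))\odot\big(E_l+\{\text{vectors constant on cells}\}\big).$$

This subspace is $\mathcal F$-measurable and has bounded dimension.

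Whatever coefficients training produces, $\dot z_{l-1}$ lies in a bounded-dimensional subspace $V$ determined by $\mathcal F$ and $\tilde W_2,\dots,\tilde W_{l-1}$. Conditionally on these, $\tilde W_l$ maps an RMS-orthonormal basis of $\Pi_{l-1}V$ to independent standard Gaussian vectors. After multiplication by $\phi'(h_l^0(x))$, their Gram matrix is $\|\phi'(h_l^0(x))\|^2I+o(1)$. Their projections onto the displayed subspace have norm $o(1)$. Therefore

$$\|\Pi_l\dot z_l\|\ge\big(\|\phi'(h_l^0(x))\|-o(1)\big)\|\Pi_{l-1}\dot z_{l-1}\|.$$

This proves the claim. Choosing $\delta$ small and then $c_0$ small proves (b). ∎

### A.7 Proof of Theorem 3.3

Put $b=B/N$ and $\Xi=b+Tb^2$. Since $\varepsilon$ is arbitrary, it suffices to prove $D_T\le2n^\varepsilon\Xi$ for $\varepsilon\le1$. As $D_T\le2$, we may assume $\Xi\le n^{-\varepsilon}$. Interpolate the path linearly to real times.

**Summation by parts.** For integer $j$, define the $d\times d$ matrix

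$$\mathsf K_j(x,x')=\int_0^1\sum_l\gamma_l\langle G_l(x;\theta^{j+u}),G_l(x';\theta^j)\rangle\,du .$$

Then

$$f^{j+1}-f^j=N\mathsf K_j\xi_j.\tag{6}$$

The initial Gram matrix of each layer converges to a positive multiple of the identity. By Lemma A.1, there is $\rho$ such that $\|\mathsf K_j^{-1}\|\le C$ whenever step $j$ lies in the $2\rho$-ball. Choose $\eta_0$ so that steps starting in the $\rho$-ball have length at most $\rho$. For these steps, (6) gives $|\xi_j|\le Cb$.

Substitute $\xi_j=\mathsf K_j^{-1}(f^{j+1}-f^j)/N$ and sum by parts. For linear maps $A_j$ from $\mathbb R^d$ to any normed space, and any initial sequence of such steps,

$$\Big\|\sum_jA_j\xi_j\Big\|\le Cb\Big(\max_j\|A_j\|+\sum_{j\ge1}\big(\|A_j-A_{j-1}\|+\|A_j\|\,\|\mathsf K_j-\mathsf K_{j-1}\|\big)\Big).\tag{7}$$

**A hierarchy of expressions.** An *expression* is a rooted tree that evaluates to a vector in $\mathbb R^n$.

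- A leaf is $w^u$ or $\phi^{(i)}(h_l^u(x))$, with $i\ge0$.
- A unary node multiplies by a hidden matrix $W_l^u$, by its transpose, or by $\mathbf 1\mathbf 1^\top/n$.
- A binary node takes an entrywise product.

Each parameter-dependent node has its own real time $u$. The size of an expression is its number of nodes plus the sum of its derivative orders $i$.

Let $M_k(t)$ be the larger of 1 and the greatest maximum norm of an expression of size at most $k$ with all times in $[0,t]$. There are finitely many shapes, so $M_k$ is continuous. At time zero, averages factor out as convergent scalars. Thus $M_k(0)\le n^a$ w.h.p. for any fixed $k$ and $a>0$.

Differentiate one node in the direction $X_{x'}(\theta^j)$. Up to factors $\gamma_l$, the replacements are

$$w\mapsto z_L^j(x'),\qquad W_lv\mapsto q_l^j(x')\langle z_{l-1}^j(x'),v\rangle,\qquad W_l^\top v\mapsto z_{l-1}^j(x')\langle q_l^j(x'),v\rangle,$$

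and $\phi^{(i)}(h_l)\mapsto\phi^{(i+1)}(h_l)\odot dh_l$. The chain rule writes $dh_l$ as a sum of at most $L$ expressions of bounded size. So there is $k_0=k_0(L)$ such that the derivative of an expression of size $k$ is a combination of at most $L$ expressions of size at most $k+k_0$, with coefficients in $[0,1]$. Enlarge $k_0$ so that the $q_l$ and the summands defining $\mathsf K_j$ are given by expressions of size at most $k_0$.

Suppose the path stays in the $\rho$-ball up to time $t$. Shifting the time of one node by at most one, within $[0,t]$, changes an expression of size $k$ by at most $CbM_{k+k_0}(t)$. The matrices $\mathsf K_j$ and $\mathsf K_{j-1}$ differ by boundedly many such shifts. Hence, for $j+1\le t$,

$$\|\mathsf K_j-\mathsf K_{j-1}\|\le CbM_{2k_0}(t).$$

Now move the time of one node from 0 to $u\le t$, holding the other times fixed. Apart from a final partial step, which the shift bound controls, the change is $\sum_{j<\lfloor u\rfloor}A_j\xi_j$. The columns of $A_j$ are integrals over step $j$ of the derivative expressions. In the maximum norm,

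$$\|A_j\|\le CM_{k+k_0}(t),\qquad\|A_j-A_{j-1}\|\le C_kbM_{k+2k_0}(t).$$

By (7), the change is at most $C_k\Xi M_{2k_0}(t)M_{k+2k_0}(t)$. Moving the nodes one at a time gives

$$M_k(t)\le M_k(0)+C_k\Xi\,M_{2k_0}(t)\,M_{k+2k_0}(t).\tag{8}$$

Applying (7) with $A_j\xi=\sum_x\xi(x)X_x(\theta^j)$ similarly gives

$$\|\theta^t-\theta^0\|\le C\Xi M_{2k_0}(t).\tag{9}$$

**Closing the hierarchy.** Set

$$i_0=\lceil4/\varepsilon\rceil,\qquad k=2k_0i_0,\qquad a=\min\big(\varepsilon/8,\;1/(8k)\big).$$

Work on the event $M_{2k}(0)\le n^a$. Suppose there is a first time $t\le T$ at which $M_k(t)=n^{2a}$ or $\|\theta^t-\theta^0\|=\rho$.

Take an expression of size at most $2k$. Walk from its root to a leaf, following the larger branch at each product. Every discarded branch has size at most $k$, and so has maximum norm at most $n^{2a}$. The matrices along the walk have bounded operator norm, and the final leaf has bounded RMS norm. The expression therefore has RMS norm at most $C_kn^{4ak}\le C_k\sqrt n$. Consequently $M_{2k}(t)\le C_kn$.

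For large $n$, the factor multiplying the last term of (8) is at most $n^{-\varepsilon/2}$ at every size up to $2k$. Iterating (8) a total of $i_0$ times gives

$$M_k(t)\le2n^a+C_kn^{1-\varepsilon i_0/2}<n^{2a}.$$

Also, (9) gives $\|\theta^t-\theta^0\|\le C\Xi n^{2a}<\rho$. Both thresholds are thus missed, a contradiction.

Applying the one-node bound to the leaf $z_L(x)$, we conclude that for all $t\le T$,

$$\|\theta^t-\theta^0\|+\|\Delta z_L^t(x)\|_\infty\le C\Xi n^{\varepsilon/2}.\tag{10}$$

All the events used concern only the initialization, so the bound holds simultaneously for all paths. ∎

### A.8 Proof of Proposition 3.4

Until the first exit from the $\rho$-ball of Section A.7, equation (6) reads $f^{t+1}=f^t-\mathsf K_t\chi_t$, with $c\le\mathsf K_t\le C$. Suppose $|f^t|\ge R$ for a large constant $R$. One label decreases $|f|$ by at least $c/2$, and the other increases it by at most $Ce^{-R}$. Since all steps are bounded, for every value of $f^t$ we have

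$$\mathbb E\big[e^{|f^{t+1}|}\mid\text{past}\big]\le e^{|f^t|}+C .$$

Markov's inequality and a union bound over $t\le T\le n$ show that the stopped run is w.h.p. $3\log n$-stable. Because $\tau<2s$, the bound (10) applies to the stopped run for some $\varepsilon>0$, and its right side is $o(1)$. So no exit occurs. This proves stability and the upper bound on $D_T$.

The preactivations of layer $L$ obey

$$h_i^{t+1}=h_i^t+\zeta_tw_i\phi'(h_i^t),\qquad \zeta_t=-\chi_t\|z_{L-1}\|^2/N .$$

Consider neurons with $h_i^0\in[1,2]$ and $1\le|w_i|\le2$. For each sign of $w_i$, they form a positive fraction of the layer. By (10), their preactivations remain in $[1/2,3]$.

Let $\Psi'=1/\phi'=\cosh^2$, so that $\Psi''\ge1$ on this interval. Taylor's theorem, summed over the steps, gives

$$\Psi(h_i^T)-\Psi(h_i^0)\ge w_i\sum_{t<T}\zeta_t+c\sum_{t<T}\zeta_t^2 .$$

The first term is nonnegative for one of the two signs of $w_i$. At each step, $|\chi_t|\ge1/2$ with conditional probability at least 1/2, so $\sum_t\zeta_t^2\ge cT/N^2$ w.h.p. Since $\Psi$ and $\phi$ are bi-Lipschitz on $[1/2,3]$, it follows that $D_T\ge cT/N^2$. The first step also gives $D_T\ge c|\chi_0|/N$, and $1/|\chi_0|$ is bounded in probability. ∎
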